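\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Polygenic Prediction and the Minimax Error of\\ Nonlinear Two-Sample Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-sample Mendelian randomization (MR) estimates the effect of an exposure from many weak genetic instruments. We ask how accurate the best possible procedure is when the dose--response curve is nonlinear and the instrument effects have an arbitrary structure. We assume a bounded outcome with a curve that stays away from the bounds, an additive first stage with normal noise, and independent instruments that explain at most half of the exposure variance. The instruments are either normal, or bounded and individually weak. For every class of instrument effects, every convex class of curves and every bounded affine target, the minimax error is that of a study with one normal instrument, whose correlation with the exposure is the minimax accuracy of a polygenic score. This holds in finite samples, up to constant factors in the error and in the sample size used to train the score. In particular, with $n$ observations per sample and score accuracy $\rho$, the $k$th average derivative of a Lipschitz curve has error of order $\min(1,n^{-1/2}\rho^{-k})$. The lower bound rests on a reduction that needs no model for the first stage: any test between two curves can be replaced by a three-sample test that uses one learned instrument and a constant multiple of the data.
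\end{abstract}

\section{Introduction}
\subsection{Motivation: What Many Weak Instruments Can Reveal}

Mendelian randomization (MR) uses single nucleotide polymorphisms (SNPs) as instrumental variables (IVs) for an exposure $X$. In the two-sample design, one study records the SNPs and $X$, and another records the SNPs and an outcome $Y$. The number $p$ of SNPs is large, and each explains very little of $X$.

Ye, Shao and Kang \cite{YSK} showed that a linear effect can be estimated under a mild condition on strength. Write $\kappa$ for the average squared standardized SNP effect. In their summary-data model, the debiased inverse-variance weighted (dIVW) estimator is consistent when $\kappa\sqrt p\to\infty$, even if $\kappa\to0$. They also showed that screening SNPs on a third dataset can reduce its variance.

Their analysis raises two questions. First, they ask how other ways of weighting and selecting SNPs behave. One would like to know what the best procedure achieves for a given genetic architecture, including procedures that pool all individual-level data. Second, they treat a binary outcome through a first-order approximation. An investigator usually also wants to know whether risk is curved in the exposure, and how it differs between two specified exposure levels. It is not clear what replaces $\kappa\sqrt p$ for these targets.

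Under the assumptions of Section~\ref{sec:setup}, both questions have the same answer. Up to constants, the number and architecture of the SNPs matter only through how well one can learn a \emph{polygenic score}, that is, a linear predictor of $X$ from the SNPs.

\subsection{Prior Work and Our Contributions}

The theory of many weak IVs is mostly linear. Chao and Swanson \cite{CS} gave conditions for consistency. Mikusheva and Sun \cite{MS} proved that the analogue of $\kappa\sqrt p\to\infty$ is necessary when the direction of the first stage is unrestricted, and they discuss in \cite{MS2} how structure such as sparsity can weaken it. Split-sample instruments \cite{AK}, allele scores \cite{BT}, three-sample empirical Bayes weights \cite{ZCWS} and rerandomized selection \cite{MWW} are established ways of learning the first stage. The idea of using a polygenic score as an instrument is therefore old. Our main contribution is the converse.

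For nonparametric IV regression \cite{NP}, minimax rates are known in terms of the conditional expectation operator \cite{HH,CR}, and operators that drift toward irrelevance are studied in \cite{WNPIV}. Van der Laan, Kallus and Bibaut \cite{VKB} develop inference and efficiency theory for one categorical instrument with many levels. In our setting the operator may be strong, and the difficulty is that it cannot be learned. Related work on high-dimensional regression includes estimation of explained variance from fewer observations than variables \cite{KV}, and Hermite expansions of the likelihood in single-index models \cite{DPLB}. To our knowledge, no earlier result characterizes the minimax error for nonlinear targets over an arbitrary class of first-stage coefficients.

We make three contributions.
\begin{enumerate}
\item We prove a reduction that needs no distributional assumption (Theorem~\ref{thm:reduce}). It turns any test between two Markov kernels, applied to data from an unknown law, into the sample mean of one score learned from a reference sample. For MR with a binary outcome and curves bounded away from $0$ and $1$, one learned instrument therefore suffices to compare two curves, whatever the joint law of the SNPs and the exposure.
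\item For a bounded outcome and an additive first stage with normal noise, under Assumptions~\ref{a1}--\ref{a2}, we determine the minimax error of every bounded affine functional over every convex class of curves (Theorem~\ref{thm:main}). The class of SNP effects is arbitrary. The bounds match up to constant factors in the error and the sample size.
\item In the same model we derive phase transitions for average derivatives and for contrasts between exposure levels. For dense effects with $\kappa\le1$, the $k$th average derivative is estimable exactly when $\kappa\sqrt p/n^{(k-1)/(2k)}\to\infty$. The case $k=1$ is the dIVW condition. We also treat sparse effects and additive pleiotropy.
\end{enumerate}

Several tools are borrowed. The score in Theorem~\ref{thm:reduce} is a jackknife difference of a subsample average, and we analyze it by the decomposition of Hoeffding \cite{Hoe} and Efron and Stein \cite{ES}. The stabilizing effect of such averages is known \cite{BY,SBW}. Turning a test into a predictor goes back to Yao \cite{Yao}. The modulus of continuity and its duality with linear estimators follow Donoho \cite{Don}. Our use of pairwise inner products resembles statistical query bounds \cite{Blum}, and our use of extra observations to control them resembles pinning arguments \cite{CKPZ}.

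Section~\ref{sec:setup} gives the setup. Section~\ref{sec:reduce} presents the reduction, and Section~\ref{sec:minimax} the minimax theorem and its consequences. Section~\ref{sec:disc} concludes. Proofs are in the Supplementary Material that follows the references.

\section{Notation, Setup, and Assumptions}\label{sec:setup}

Let $Z=(Z_1,\dots,Z_p)$ be the SNPs. The exposure dataset has $n\ge2$ independent copies of $(Z,X)$. The outcome dataset, independent of it, has $n$ independent copies of $(Z,Y)$. Procedures may use all individual-level data and may be randomized. Fix a constant $b\ge4$.

\begin{assump}\label{a1}
The $Z_j$ are independent and have known laws with mean $0$ and variance $1$. The exposure is
\[
X=\ip{\gamma}{Z}+(1-\|\gamma\|^2)^{1/2}\varepsilon ,
\]
where $\varepsilon\sim N(0,1)$ is independent of $Z$. The vector $\gamma$ lies in a nonempty set $\G\subset\{\gamma:\|\gamma\|^2\le1/2\}$. One of the following holds:
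\begin{enumerate}
\item[(i)] $|Z_j|\le b$ for all $j$, and $\sum_j\gamma_j^4\le b/n$ for all $\gamma\in\G$;
\item[(ii)] the $Z_j$ are standard normal.
\end{enumerate}
\end{assump}

The set $\G$ describes what is known about the genetic architecture. It need not be convex or symmetric. The fourth-power condition in (i) holds, for example, if $\max_j n\gamma_j^2\le 2b$. After whitening, case (ii) covers normal instruments with any known covariance.

\begin{assump}\label{a2}
The outcome satisfies $Y\in[0,1]$ and $E\{Y-f(X)\mid Z\}=0$. The curve $f$ lies in a nonempty convex set $\F$ of measurable functions with values in $[1/b,1-1/b]$.
\end{assump}

This is the usual nonparametric IV restriction. The dependence between $Y-f(X)$ and $\varepsilon$ is otherwise unrestricted, so unmeasured confounding is allowed.

The target is $\theta(f)$, where $\theta$ is bounded and affine on $\F$. Its \emph{minimax error} is
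\[
R_n=\inf\bigl\{\delta:\ \text{some $\hat\theta$ has } \Pr(|\hat\theta-\theta(f)|\le\delta)\ge 3/4
\text{ under every law allowed above}\bigr\}.
\]
We measure instrument strength by the \emph{minimax accuracy of a polygenic score},
\begin{equation}\label{eq:rho}
\rho_m=\sup\Bigl\{\rho\ge0:\ \text{some $\hat u$ has }\inf_{\gamma\in\G}\Pr\nolimits_\gamma(\ip{\hat u}{\gamma}\ge\rho)\ge0.9\Bigr\}.
\end{equation}
Here $\hat u$ ranges over vectors with $\|\hat u\|\le1$ computed from $m$ copies of $(Z,X)$. For a unit vector $u$, the number $\ip u\gamma$ is the correlation between $\ip uZ$ and $X$ in a new individual. Thus $\rho_m$ involves neither the outcome nor the causal question.

Let $N\sim N(0,1)$, let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials, and put $a_l(g)=E\{g(N)H_l(N)\}$. For $0\le\rho\le1$ define
\begin{align}
\|g\|_\rho^2&=\sum_{l\ge0}\rho^{2l}a_l(g)^2,\nonumber\\
\omega_n(\rho)&=\sup\bigl\{\theta(f_1)-\theta(f_0):\ f_0,f_1\in\F,\ \|f_1-f_0\|_\rho\le n^{-1/2}\bigr\}.\label{eq:omega}
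\end{align}
If $(S,N)$ is standard bivariate normal with correlation $\rho$, then $\|g\|_\rho$ is the $L^2$ norm of $E\{g(N)\mid S\}$. So $\omega_n(\rho)$ measures the ambiguity in $\theta$ that one normal instrument leaves.

We write $C$ for a positive constant that may change between appearances. It depends only on $b$ unless stated otherwise. The notation $A\asymp B$ means $B/C\le A\le CB$.

\section{Reduction to One Learned Instrument}\label{sec:reduce}

This section does not use Assumption~\ref{a1}. Let a record $\xi$ have an unknown law $F$. An observation $O$ is generated from $\xi$ by one of two known Markov kernels $P$ and $Q$, so its law is $PF$ or $QF$. For a test $\phi(O_1,\dots,O_n)\in[0,1]$ based on independent observations, let
\[
\Delta(F)=\int\phi\,d(QF)^n-\int\phi\,d(PF)^n
\]
be its power minus its size. Averaging over permutations does not change $\Delta$, so we take $\phi$ symmetric.

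Suppose that we also have a reference sample $T=(\xi_1,\dots,\xi_m)$ from $F$. For $t\in[0,1]$ let $P_t=(1-t)P+tQ$. Let $E_t(\,\cdot\mid T)$ average over independent simulated observations $O_i\sim P_t(\cdot\mid\xi_i)$. Define
\begin{equation}\label{eq:psi}
\psi(o;T)=n\int_0^1E_t\Bigl\{\operatorname*{ave}_{|I|=n-1}\phi(o,O_I)-\operatorname*{ave}_{|I|=n}\phi(O_I)\Bigm|T\Bigr\}\,dt,
\end{equation}
where the averages are over subsets $I$ of $\{1,\dots,m\}$. Computing this score requires no knowledge of $F$.

\begin{thm}\label{thm:reduce}
Let $m\ge2n$ and $D(T)=\int\psi(o;T)\,(QF-PF)(do)$. For all $\phi$, $P$, $Q$ and $F$, the following hold.
\begin{enumerate}
\item[(a)] Both $E\int\psi(o;T)^2\,PF(do)$ and $E\int\psi(o;T)^2\,QF(do)$ are at most $n+1/2$.
\item[(b)] $E\,D(T)=\Delta(F)$ and $\var D(T)\le12n/m$.
\end{enumerate}
\end{thm}

The test $\phi$ may use interactions of any order among its observations. Even so, if it works, then a function of one observation has a signal-to-noise ratio of order at least $n^{-1/2}$. The variance bound in (b) is essential below. It shows that this is true for most reference samples when $m/n$ is large, and not merely on average.

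To apply the theorem to MR, note a feature of the two-sample design. If $Y$ is binary and $E\{Y-f(X)\mid Z\}=0$, then $(Z,Y)$ has the same law as if $Y$ were drawn from a Bernoulli$(f(X))$ distribution. This is true whatever the confounding. Hence we may take $\xi=(Z,X)$ and $O=(Z,Y)$, and the reference sample is an ordinary selection dataset.

\begin{cor}\label{cor:three}
Let $f_0,f_1$ take values in $[1/b,1-1/b]$. Let $\phi$ be a test of $f_0$ against $f_1$ based on $n$ observations $(Z,Y)$ with binary $Y$, and let $m\ge2n$. There is an instrument $w(z)$, computed from a selection dataset of $m$ copies of $(Z,X)$, with the following property. For every law $F$ of $(Z,X)$, the statistic
\[
\frac1m\sum_{\rm outcome}w(Z_i)Y_i-\frac1m\sum_{\rm exposure}w(Z_i)f_0(X_i),
\]
formed from two further independent datasets of $m$ individuals, has mean $0$ under $f_0$ and mean $\Delta(F)$ under $f_1$. Under either curve its variance is at most $(12+3b^2)n/m$.
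\end{cor}

If $\phi$ also uses exposure data, the corollary applies conditionally on those data. It allows linkage disequilibrium, rare variants and interactions among SNPs. In all these cases the outcome study needs to release only one sum.

\section{The Minimax Error}\label{sec:minimax}
\subsection{Main Result}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a2}, there is an integer $C$, depending only on $b$, such that for every bounded affine $\theta$,
\begin{equation}\label{eq:main}
C^{-1}\,\omega_n(\rho_{Cn})\ \le\ R_n\ \le\ C\,\omega_n(\rho_{\lfloor n/2\rfloor}).
\end{equation}
\end{thm}

We make three comments.

First, take one normal instrument and $\G=\{\rho\}$, with $0\le\rho\le2^{-1/2}$. Then $\rho_m=\rho$, and the theorem gives $R_n\asymp\omega_n(\rho)$. Thus \eqref{eq:main} places a study with many instruments between two studies with one instrument each.

Second, the constant does not depend on $p$, $\G$, $\F$ or $\theta$. In particular, the same polygenic score serves for all targets.

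Third, the two sides use different training sizes. If $\rho_m$ rises abruptly with $m$, they can have different orders at the same $n$. Even then, the upper bound at sample size $2Cn$ is at most a constant times the lower bound at sample size $n$. So the estimator below, given a constant multiple of the data, comes within a constant of every competing procedure.

The lower bound has two steps. Theorem~\ref{thm:reduce} turns an accurate estimator into an instrument $w(Z)$, which may be highly nonlinear. A duality argument then shows that, if such an instrument can be learned, so can a linear score of the corresponding accuracy. Neither step requires an explicit least favorable prior on $\G$.

\subsection{An Estimator That Attains the Bound}\label{sec:est}

Put $\rho=\rho_{\lfloor n/2\rfloor}$, and use $\lfloor n/2\rfloor$ exposure observations as a selection dataset. From them compute $\hat u$ such that $\ip{\hat u}\gamma\ge\rho-n^{-1/2}$ with probability at least $0.9$ throughout $\G$. Let $\hat\gamma$ be the average of $XZ$ over the remaining exposure observations, and let $\hat r=\ip{\hat u}{\hat\gamma}$. Set $u=\rho\hat u/\hat r$ if $\hat r>\rho$, and $u=\hat u$ otherwise.

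For $\|u\|\le1$ define functions of $Z$ by $L_0(u)=1$ and, for $l\ge1$,
\begin{equation}\label{eq:lift}
L_l(u)=\begin{cases}
(l!)^{-1/2}\displaystyle\sum_{j_1,\dots,j_l\ \rm distinct}\ \prod_{a=1}^l u_{j_a}Z_{j_a}&\text{in case (i)},\\[3ex]
\|u\|^lH_l(\ip uZ/\|u\|)&\text{in case (ii)},
\end{cases}
\end{equation}
with $L_l(0)=0$. The estimator is
\begin{equation}\label{eq:est}
\hat\theta=c_0+\text{the outcome-sample mean of }\ Y\sum_{l\ge0}q_lL_l(u).
\end{equation}
The numbers $c_0$ and $q_l$ are constructed in Section~\ref{pf:upper}. They depend only on $n$, $\rho$, $\F$ and $\theta$.

An explicit example is the $k$th average derivative $\beta_k(f)=\sqrt{k!}\,a_k(f)$, which equals $Ef^{(k)}(N)$ when $f$ has bounded derivatives. For $\rho>0$, in case (i), one may use
\begin{equation}\label{eq:betak}
\hat\beta_k=\frac{\sum_{j_1,\dots,j_k\ \rm distinct}\hat u_{j_1}\cdots\hat u_{j_k}\,\hat\Gamma_{j_1\cdots j_k}}{\max(\hat r,\rho)^k},
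\end{equation}
where $\hat\Gamma_{j_1\cdots j_k}$ is the outcome-sample mean of $YZ_{j_1}\cdots Z_{j_k}$. For $k=1$ this is a three-sample allele score ratio.

\subsection{Phase Transitions}

In the rest of this section, $\F$ consists of the $1$-Lipschitz functions with values in $[1/4,3/4]$. A \emph{contrast} is $f(x_1)-f(x_0)$ for fixed $x_0\ne x_1$. In limit statements $n\to\infty$, and $p$ and $\G$ may vary with $n$. We call a target \emph{estimable} if $R_n\to0$.

\begin{cor}\label{cor:phase}
Suppose that Assumptions~\ref{a1}--\ref{a2} hold with this $\F$, and let $C$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] For $\theta=\beta_k$ with $k\ge1$, there is a constant $C_k$, depending on $b$ and $k$, such that
\[
C_k^{-1}\min\bigl(1,n^{-1/2}\rho_{Cn}^{-k}\bigr)\le R_n\le C_k\min\bigl(1,n^{-1/2}\rho_{\lfloor n/2\rfloor}^{-k}\bigr).
\]
\item[(b)] A contrast is estimable if $\rho_{\lfloor n/2\rfloor}=n^{-o(1)}$, and only if $\rho_{Cn}=n^{-o(1)}$.
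\end{enumerate}
\end{cor}

Each further derivative thus costs another factor of the score accuracy. The next result evaluates these conditions for two architectures.

\begin{cor}\label{cor:arch}
Suppose that the conditions of Corollary~\ref{cor:phase} hold.
\begin{enumerate}
\item[(a)] (Dense effects.) Let $\{\pm h/\sqrt p\}^p\subset\G\subset\{\gamma:\|\gamma\|=h\}$. Put $\kappa=nh^2/p$ and $r^2=h^2\kappa/(1+\kappa)$. For $\beta_k$,
\[
R_n\asymp\min(1,n^{-1/2}r^{-k}),
\]
with constants depending on $b$ and $k$. A contrast is estimable if and only if $r=n^{-o(1)}$.
\item[(b)] (Sparse effects.) In case (ii), fix $h>0$ and $a\in(0,1)$. Let $\G$ consist of the vectors with exactly $s$ nonzero entries, each equal to $\pm h/\sqrt s$, where $s\to\infty$ and $s\le p^{1-a}$. For a constant $C'$ depending on $b$, $h$ and $a$, a contrast is estimable if $n\ge C's\log p$, and is not estimable if $n\le s\log p/C'$.
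\end{enumerate}
\end{cor}

The expression for $r^2$ is the familiar approximation to polygenic prediction accuracy \cite{Dae}. When $\kappa\le1$, part (a) reads
\[
R_n\asymp\min\Bigl\{1,\ \frac{n^{(k-1)/2}}{(\kappa\sqrt p)^k}\Bigr\}.
\]
The average slope requires $\kappa\sqrt p\to\infty$, which is the condition in \cite{YSK}. The average curvature requires $\kappa\sqrt p/n^{1/4}\to\infty$, and a contrast requires $\kappa\sqrt p=n^{1/2-o(1)}$.

For fixed $h$, a contrast therefore needs $n\ge p^{1-o(1)}$ under dense effects. In part (b), screening reduces this to $n\asymp s\log p$.

\subsection{Extension to Horizontal Pleiotropy}

\begin{cor}\label{cor:pleio}
In Assumption~\ref{a2}, replace the conditions on $Y$ by $EY^2\le b$ and $E\{Y-f(X)\mid Z\}=\ip\alpha Z$, where $\alpha\in\mathbb R^p$ is unknown. Then Corollary~\ref{cor:phase}(a) remains true for every $k\ge2$.
\end{cor}

The direct effects need not be balanced or unrelated to $\gamma$. Curvature needs a more accurate score than the slope does, but additive pleiotropy does not change its rate.

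\section{Summary and Discussion}\label{sec:disc}

Under Assumptions~\ref{a1}--\ref{a2}, two-sample MR separates, up to constants, into a prediction problem and an IV problem with one instrument. Screening, shrinkage and joint modeling can improve the minimax rate only as far as they can improve a polygenic score. A large value of $\kappa\sqrt p$ supports estimation of an average slope. For the $k$th average derivative the corresponding quantity is $\sqrt n\,\rho^k$, where $\rho$ is the out-of-sample correlation of the score with the exposure.

The results have limits. The constants are large, and we make no claim about exact efficiency or computation. Nonlinear targets need a sum that the usual marginal summary statistics do not provide. Theorem~\ref{thm:main} uses an additive first stage with normal noise, although Theorem~\ref{thm:reduce} does not. Finally, the lower bound concerns the two-sample design. It does not apply when $X$ and $Y$ are observed on the same individuals.

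\begin{thebibliography}{99}\small
\bibitem{AK} Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.} \textbf{13}.
\bibitem{Blum} Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{Proc. STOC}.
\bibitem{BY} B\"uhlmann, P. and Yu, B. (2002). Analyzing bagging. \emph{Ann. Statist.} \textbf{30}.
\bibitem{BT} Burgess, S. and Thompson, S. G. (2013). Use of allele scores as instrumental variables for Mendelian randomization. \emph{Int. J. Epidemiol.} \textbf{42}.
\bibitem{CS} Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} \textbf{73}.
\bibitem{CR} Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} \textbf{27}.
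\bibitem{CKPZ} Coja-Oghlan, A., Krzakala, F., Perkins, W. and Zdeborov\'a, L. (2016). Information-theoretic thresholds from the cavity method. arXiv:1611.00814.
\bibitem{Dae} Daetwyler, H. D., Villanueva, B. and Woolliams, J. A. (2008). Accuracy of predicting the genetic risk of disease using a genome-wide approach. \emph{PLoS ONE} \textbf{3}.
\bibitem{DPLB} Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\bibitem{Don} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} \textbf{22}.
\bibitem{ES} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} \textbf{9}.
\bibitem{HH} Hall, P. and Horowitz, J. L. (2005). Nonparametric methods for inference in the presence of instrumental variables. \emph{Ann. Statist.} \textbf{33}.
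\bibitem{Hoe} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19}.
\bibitem{KV} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\bibitem{MWW} Ma, X., Wang, J. and Wu, C. (2023). Breaking the winner's curse in Mendelian randomization: rerandomized inverse variance weighted estimator. arXiv:2302.10470.
\bibitem{MS} Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Rev. Econom. Stud.} \textbf{89}. arXiv:2004.12445.
\bibitem{MS2} Mikusheva, A. and Sun, L. (2023). Weak identification with many instruments. arXiv:2308.09535.
\bibitem{NP} Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} \textbf{71}.
\bibitem{SBW} Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.} \textbf{25}.
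\bibitem{VKB} van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.
\bibitem{WNPIV} Weak identification in nonparametric instrumental variables models (2026). arXiv:2612.39251.
\bibitem{Yao} Yao, A. C. (1982). Theory and applications of trapdoor functions. \emph{Proc. FOCS}.
\bibitem{YSK} Ye, T., Shao, J. and Kang, H. (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. \emph{Ann. Statist.} \textbf{49}. arXiv:1911.09802.
\bibitem{ZCWS} Zhao, Q., Chen, Y., Wang, J. and Small, D. S. (2019). Powerful three-sample genome-wide design and robust statistical inference in summary-data Mendelian randomization. \emph{Int. J. Epidemiol.} \textbf{48}.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large Supplementary Material\end{center}

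\section{Proofs}

For a function of random variables, $\|\cdot\|$ denotes the $L^2$ norm. We write $\mu_{g,\gamma}(Z)=E_\gamma\{g(X)\mid Z\}$.

\subsection{Proof of Theorem \ref{thm:reduce}}

We use Hoeffding's formula. Let $K$ be a bounded symmetric function of $d$ i.i.d.\ variables, and let $\mathsf E_i$ integrate out the $i$th one. Its $k$th Hoeffding kernel is $K_k=\Pi_kK$, where
\[
\Pi_k=\prod_{i\le k}(1-\mathsf E_i)\prod_{i>k}\mathsf E_i .
\]
The average of $K$ over the $d$-subsets of a sample of size $m$ has variance
\begin{equation}\label{eq:hoeff}
\sum_{k=1}^d\binom dk^2\binom mk^{-1}\|K_k\|^2 .
\end{equation}

Fix $F$. Let $\phi_{t,k}$ be the Hoeffding kernels of $\phi$ under $P_tF$, and put $v_{t,k}=\binom nk\|\phi_{t,k}\|^2$, with the norm taken under that law. Since $\phi\in[0,1]$, we have $\sum_{k\ge1}v_{t,k}\le1/4$. Put $c_k=\binom nk/\binom mk$. Then $c_k\le(n/m)^k\le(n/m)2^{1-k}$, so
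\begin{equation}\label{eq:ck}
kc_k\le\frac nm,\qquad k^2c_k\le\frac94\,\frac nm\qquad(k\ge1).
\end{equation}

(a) Let $O_0,\dots,O_m$ be i.i.d.\ from $P_tF$. Let $U_m$ and $U_{m+1}$ average $\phi$ over the $n$-subsets of $\{1,\dots,m\}$ and of $\{0,\dots,m\}$, respectively. Then
\[
J:=n\Bigl\{\operatorname*{ave}_{|I|=n-1}\phi(O_0,O_I)-U_m\Bigr\}=(m+1)(U_{m+1}-U_m).
\]
The statistic $U_{m+1}$ is the mean of its $m+1$ leave-one-out versions. By symmetry, $\operatorname{Cov}(U_m,U_{m+1})=\var U_{m+1}$. Hence \eqref{eq:hoeff} and \eqref{eq:ck} give
\[
EJ^2=(m+1)^2(\var U_m-\var U_{m+1})=(m+1)\sum_kkc_kv_{t,k}\le\frac{n+1/2}{4}.
\]
Write $\psi=\int_0^1\psi_t\,dt$, where $\psi_t(O_0;T)=E_t(J\mid O_0,T)$. By Jensen's inequality, $E\int\psi_t^2\,dP_tF\le(n+1/2)/4$. Since $PF\le P_tF/(1-t)$, Minkowski's inequality yields
\[
\Bigl(E\int\psi^2\,dPF\Bigr)^{1/2}\le\frac{\sqrt{n+1/2}}2\int_0^1\frac{dt}{\sqrt{1-t}}=\sqrt{n+1/2}.
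\]
The bound under $QF$ follows in the same way from $QF\le P_tF/t$.

(b) Define the following functions of $\xi_1,\dots,\xi_n$:
\[
\Phi_t=\int\phi(o)\prod_{j}P_t(do_j\mid\xi_j),\qquad
\chi_{t,i}=\int\phi(o)\,(Q-P)(do_i\mid\xi_i)\prod_{j\ne i}P_t(do_j\mid\xi_j).
\]
Differentiating the polynomial $t\mapsto\Phi_t$ gives
\begin{equation}\label{eq:tele}
\Phi_1-\Phi_0=\sum_{i=1}^n\int_0^1\chi_{t,i}\,dt .
\end{equation}
Let $K=n\int_0^1\mathsf E_n\chi_{t,n}\,dt$, a symmetric function of $n-1$ records. The second average in \eqref{eq:psi} does not depend on $o$. Therefore $D(T)$ is the average of $K$ over the $(n-1)$-subsets of $T$. Taking expectations in \eqref{eq:tele} gives $ED(T)=\Delta(F)$.

For $1\le k\le n-1$, apply $\Pi_k$, with respect to $F$, to \eqref{eq:tele}. On the left, $\Pi_k\Phi_t$ is the conditional mean of $\phi_{t,k}$ given the records, so $\|\Pi_k\Phi_t\|\le\|\phi_{t,k}\|$. On the right, each of the $n-k$ terms with $i>k$ contributes $K_k/n$.

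For $i=1$, the operators in coordinates $2,\dots,n$ replace $\phi$ by
\[
\phi_{t,k}(o_1,\dots,o_k)+\phi_{t,k-1}(o_2,\dots,o_k).
\]
The second term integrates to zero against $(Q-P)(do_1\mid\xi_1)$. For any bounded $g$ and any value of the record, the Cauchy--Schwarz inequality gives
\[
\Bigl|\int g\,d(Q-P)\Bigr|\le\Bigl(\int g^2dQ\Bigr)^{1/2}+\Bigl(\int g^2dP\Bigr)^{1/2}\le\Bigl\{\frac{\int g^2\,dP_t}{t(1-t)}\Bigr\}^{1/2}.
\]
The remaining conditional expectations and $1-\mathsf E_1$ are contractions. Thus $\|\Pi_k\chi_{t,1}\|\le\|\phi_{t,k}\|/\sqrt{t(1-t)}$, and the same holds for each $i\le k$. Consequently
\[
\frac{n-k}n\|K_k\|\le\|\phi_{0,k}\|+\|\phi_{1,k}\|+k\int_0^1\frac{\|\phi_{t,k}\|}{\sqrt{t(1-t)}}\,dt .
\]
Now use $\binom{n-1}k=\frac{n-k}n\binom nk$ in \eqref{eq:hoeff} to obtain
\[
\var D(T)\le\sum_kc_k\Bigl\{\sqrt{v_{0,k}}+\sqrt{v_{1,k}}+k\int_0^1\sqrt{\frac{v_{t,k}}{t(1-t)}}\,dt\Bigr\}^2 .
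\]
By Minkowski's inequality and \eqref{eq:ck}, this is at most $(n/m)(1+3\pi/4)^2\le12n/m$. \qed

\subsection{Proof of Corollary \ref{cor:three}}

Let $P$ and $Q$ retain $Z$ and draw $Y$ from Bernoulli$(f_0(X))$ and Bernoulli$(f_1(X))$, respectively. Put $w(z)=\psi((z,1);T)-\psi((z,0);T)$. Under $P$, the variance of $\psi$ given $Z$ and $T$ is at least $w(Z)^2/b^2$. Hence
\begin{equation}\label{eq:w}
D(T)=\int w(z)\{f_1(x)-f_0(x)\}\,F(dz,dx),\qquad E\int w^2\,dF\le b^2(n+1/2).
\end{equation}
Given $T$, the statistic has mean $0$ under $f_0$, mean $D(T)$ under $f_1$, and variance at most $(2/m)\int w^2dF$. The result follows from Theorem~\ref{thm:reduce}(b) and the law of total variance. \qed

\subsection{Two Lemmas}

From now on Assumption~\ref{a1} holds. It implies $E\ip vZ^4\le C\|v\|^4$ and $EX^4\le C$. So if $\hat\gamma$ is the average of $XZ$ over $m$ observations, then
\begin{equation}\label{eq:lin}
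E_\gamma\hat\gamma=\gamma,\qquad E_\gamma\ip v{\hat\gamma-\gamma}^2\le C\|v\|^2/m\quad\text{for every fixed }v.
\end{equation}

The first lemma shows that the functions \eqref{eq:lift} behave like Hermite polynomials of a normal score.

\begin{lemma}\label{lem:lift}
Let $\|u\|\le1$ and $\gamma\in\G$.
\begin{enumerate}
\item[(a)] Functions $L_l(\cdot)$ with different indices $l$ are orthogonal, and $\|L_l(u)\|\le1$. Uniformly in $l$,
\[
\bigl|E\{L_l(u)L_l(\gamma)\}-\ip u\gamma^l\bigr|\le Cn^{-1/2}.
\]
If $u\in\G$, the bound improves to $C/n$.
\item[(b)] If $|g|\le1$, then $\|\mu_{g,\gamma}-\sum_la_l(g)L_l(\gamma)\|\le Cn^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (ii) the assertions are standard identities for Hermite polynomials, and both errors are zero. Consider case (i).

(a) Orthogonality and the norm bound follow from independence. With $x_j=u_j\gamma_j$, the expectation is the sum of $x_{j_1}\cdots x_{j_l}$ over distinct indices. There is no error for $l\le1$. For $l\ge2$ the omitted tuples contribute at most
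\[
\binom l2\Bigl(\sum_jx_j^2\Bigr)\Bigl(\sum_j|x_j|\Bigr)^{l-2}\le C\sum_jx_j^2,
\]
because $\sum_j|x_j|\le2^{-1/2}$. Finally, $\sum_jx_j^2\le(\sum_ju_j^4)^{1/2}(b/n)^{1/2}$.

(b) Put $\tau=\sum_j\gamma_j^4$, and let $\varphi$ be the standard normal density. Let $d(x,Z)$ be the conditional density of $X$ given $Z$, minus $\varphi(x)\sum_lH_l(x)L_l(\gamma)$. It suffices to prove that $E(\int|d|\,dx)^2\le C\tau$.

For $z=\pm1+iy$, put $\zeta_j=z\gamma_j$, $A_j=\exp(\zeta_jZ_j-\zeta_j^2/2)$ and $B_j=1+\zeta_jZ_j$. Since $\int e^{zx}H_l\varphi\,dx=e^{z^2/2}z^l/\sqrt{l!}$,
\[
\tilde d(z):=\int e^{zx}d(x,Z)\,dx=e^{z^2/2}\Bigl(\prod_jA_j-\prod_jB_j\Bigr).
\]
The bounds $\|\gamma\|^2\le1/2$ and $Ee^{\pm2\ip\gamma Z}\le C$ give
\begin{equation}\label{eq:crude}
E\Bigl|e^{z^2/2}\prod_jA_j\Bigr|^2+E\Bigl|e^{z^2/2}\prod_jB_j\Bigr|^2\le Ce^{-y^2/2}.
\end{equation}
We claim that
\begin{equation}\label{eq:fourier}
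E|\tilde d(z)|^2\le C\tau|z|^6e^{-y^2/2}.
\end{equation}
If $\tau|z|^6\ge1$, this follows from \eqref{eq:crude}. Otherwise both $\sum_j|\zeta_j|^4$ and $(\sum_j|\zeta_j|^3)^2$ are at most $\tau|z|^6<1$. By Taylor's theorem,
\[
A_j-B_j=\zeta_j^2(Z_j^2-1)/2+O(|\zeta_j|^3).
\]
It follows that, for some $\delta_j=O(|\zeta_j|^3)$,
\[
\frac{EA_j\bar B_j}{E|B_j|^2}=1+\delta_j,\qquad
\frac{E|A_j|^2}{E|B_j|^2}=1+2\operatorname{Re}\delta_j+O(|\zeta_j|^4).
\]
By independence,
\[
\frac{E|\prod_jA_j-\prod_jB_j|^2}{E|\prod_jB_j|^2}
=\prod_j\{1+2\operatorname{Re}\delta_j+O(|\zeta_j|^4)\}-2\operatorname{Re}\prod_j(1+\delta_j)+1 .
\]
The constant terms and the terms linear in the $\delta_j$ cancel. What remains is $O\{\sum_j|\zeta_j|^4+(\sum_j|\zeta_j|^3)^2\}$. Together with \eqref{eq:crude}, this proves \eqref{eq:fourier}.

Plancherel's identity now gives $E\int(e^{2x}+e^{-2x})d^2\,dx\le C\tau$. The Cauchy--Schwarz inequality completes the proof.
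\end{proof}

The second lemma says that a set of effect vectors either admits an accurate polygenic score, or carries a distribution under which inner products are small.

\begin{lemma}\label{lem:dual}
Let $\G'\subset\G$ be finite and nonempty, and let $\rho>0$. At least one of the following holds.
\begin{enumerate}
\item[(A)] Some $\hat u$ with $\|\hat u\|\le1$, based on $n$ exposure observations, satisfies $\Pr_\gamma(\ip{\hat u}\gamma<\rho)\le0.01$ for all $\gamma\in\G'$.
\item[(B)] There is a distribution $\nu$ on $\G'$ such that independent $\gamma,\gamma'\sim\nu$ satisfy
\[
E\ip\gamma{\gamma'}^l\le e\rho^{2l}+C/n\qquad\text{for all }l\ge0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (A) fails. The vectors of failure probabilities of randomized rules form a convex subset of $\mathbb R^{\G'}$. This set misses the open set on which all coordinates are below $0.01$. Separating the two sets gives a prior on $\G'$ under which every rule fails with probability at least $0.01$.

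Let $W$ denote the data, and let $\pi_\gamma(W)$ be the posterior probabilities. For each $W$, the function
\[
\sum_{\gamma\in\G'}\pi_\gamma\lambda_\gamma(\rho-\ip u\gamma)
\]
is affine in each of $u$ and $\lambda$. It therefore has a saddle point $(u^*,\lambda^*)$, minimizing over $\|u\|\le1$ and maximizing over $\lambda\in[0,1]^{\G'}$. The set of saddle points is compact and has a closed graph as a function of $\pi$, so we can choose one measurably.

Since $\lambda^*$ is a maximizer, $\lambda_\gamma^*=1$ whenever $\pi_\gamma>0$ and $\ip{u^*}\gamma<\rho$. Thus, under the joint law of $(\gamma,W)$,
\[
E\lambda^*_\gamma(W)\ge\Pr(\ip{u^*}\gamma<\rho)\ge0.01 .
\]
The saddle value is nonnegative, because $\lambda=0$ is allowed. Since $u^*$ is a minimizer, this means
\[
\Bigl\|\sum_\gamma\pi_\gamma\lambda^*_\gamma\,\gamma\Bigr\|\le\rho\sum_\gamma\pi_\gamma\lambda_\gamma^* .
\]

Reweight the joint law by $\lambda^*_\gamma(W)/E\lambda^*_\gamma(W)$, a density bounded by $100$. Write $\tilde E$ for expectation under the new law, and let $\nu$ be its marginal for $\gamma$. The last display says that $\bar\gamma=\tilde E(\gamma\mid W)$ has norm at most $\rho$. A conditional mean minimizes squared error, so \eqref{eq:lin} gives, for each fixed $v$,
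\[
\tilde E\ip v{\gamma-\bar\gamma}^2\le\tilde E\ip v{\gamma-\hat\gamma}^2\le100\,E\ip v{\gamma-\hat\gamma}^2\le C\|v\|^2/n .
\]

Take two independent copies under the new law, and write
\[
\ip\gamma{\gamma'}=\ip{\bar\gamma}{\bar\gamma'}+\ip{\gamma-\bar\gamma}{\gamma'}+\ip{\bar\gamma}{\gamma'-\bar\gamma'}.
\]
The first term is at most $\rho^2$ in absolute value. Conditioning on one copy shows that each of the other two has second moment at most $C/n$. Hence $S=|\ip\gamma{\gamma'}|$ satisfies $\tilde E(S-\rho^2)_+^2\le C/n$.

Let $l\ge2$. If $S\le(1+1/l)\rho^2$, then $S^l\le e\rho^{2l}$. Otherwise $S\le(l+1)(S-\rho^2)$, and $S\le1/2$ gives
\[
S^l\le2^{2-l}(l+1)^2(S-\rho^2)^2\le C(S-\rho^2)^2 .
\]
This proves (B) for $l\ge2$. For $l=1$ we have $\tilde E\ip\gamma{\gamma'}=\|\tilde E\bar\gamma\|^2\le\rho^2$. The case $l=0$ is trivial.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

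\subsubsection{The lower bound}

Put $n_1=51n$, $m=10^4n_1$ and $M=n_1+m+n$, and let $\bar\rho=\rho_M$. Take any $f_0,f_1\in\F$ such that $g=f_1-f_0$ has $\|g\|_{\bar\rho}\le n^{-1/2}$ and $\theta(f_1)>\theta(f_0)$. Suppose that, for some $t\in(0,1]$,
\begin{equation}\label{eq:contra}
R_n<t\{\theta(f_1)-\theta(f_0)\}/2 .
\end{equation}
We show that $t\ge1/C$. Taking the supremum over $f_0,f_1$ then gives $R_n\ge\omega_n(\bar\rho)/C$. This suffices, since $\rho_m$ is nondecreasing in $m$ and $\omega_n(\rho)$ is nonincreasing in $\rho$.

\emph{Step 1: a finite set.} By continuity, choose $\epsilon>0$ so that $\rho=\bar\rho+2\epsilon$ satisfies $\rho<1$ and $\|g\|_\rho\le2n^{-1/2}$. Choose a finite $\G_0\subset\G$ so fine that each $\gamma\in\G$ has a partner in $\G_0$ with two properties. The vectors are within distance $\epsilon$, and the corresponding laws of $M$ exposure observations are within $0.01$ in total variation. This is possible because $\G$ is bounded and the noise variance is at least $1/2$.

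\emph{Step 2: from the estimator to an instrument.} Consider Bernoulli outcomes with curves $f_0$ and $f_0+tg$. Both satisfy Assumption~\ref{a2}. By \eqref{eq:contra}, some test between them has both error probabilities at most $1/4$, for every $\gamma\in\G$. A majority vote over $51$ repetitions reduces both errors to at most $e^{-51/8}<0.005$. It uses $n_1$ observations of each kind.

Condition on the exposure data of this test, and let $\Delta$ be its conditional power minus size. Then $\Delta\le1$ and $E\Delta\ge0.99$, so $\Pr(\Delta<3/4)\le0.04$.

Apply Theorem~\ref{thm:reduce} to the conditional test, using $m$ new exposure observations. Let $w$ be the instrument in \eqref{eq:w}. Then $D=t\,E_Z(w\mu_{g,\gamma})$, where $E_Z$ integrates over $Z$ alone. Chebyshev's and Markov's inequalities give, for a constant $C_1$,
\[
\Pr(|D-\Delta|>1/4)\le16\cdot12\cdot10^{-4}<0.02,\qquad\Pr(E_Zw^2>C_1n)\le0.01 .
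\]
If $E_Zw^2\le C_1n$, define
\[
\hat\G=\{\gamma\in\G_0:\ t\,E_Z(w\mu_{g,\gamma})\ge1/2\}.
\]
Otherwise let $\hat\G$ be empty. The law of $Z$ is known, so $\hat\G$ is a function of $n_1+m$ exposure observations. We have shown that
\[
\Pr\nolimits_\gamma(\gamma\in\hat\G)\ge0.93\qquad\text{for every }\gamma\in\G_0 .
\]

\emph{Step 3: from the instrument to a polygenic score.} Suppose that alternative (A) of Lemma~\ref{lem:dual} held for every nonempty value of $\hat\G$. There are finitely many such values. We could apply the corresponding rule to $n$ further observations, and return $0$ if $\hat\G$ is empty. This would give $\ip{\hat u}\gamma\ge\bar\rho+2\epsilon$ with probability at least $0.92$ throughout $\G_0$. By Step 1, it would give $\ip{\hat u}\gamma\ge\bar\rho+\epsilon$ with probability at least $0.91$ throughout $\G$. The rule uses $M$ observations, so this contradicts \eqref{eq:rho}.

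Hence, for some realization of $w$, the set $\hat\G$ is nonempty and carries a distribution $\nu$ as in alternative (B).

\emph{Step 4: conclusion.} Fix that realization. By the definition of $\hat\G$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:last}
\frac1{2t}\le E_Z\Bigl\{w\int\mu_{g,\gamma}\,\nu(d\gamma)\Bigr\}\le\sqrt{C_1n}\,\Bigl\|\int\mu_{g,\gamma}\,\nu(d\gamma)\Bigr\| .
\end{equation}
We have $|g|\le1$, so $\sum_la_l(g)^2\le1$. Lemma~\ref{lem:lift} and alternative (B) therefore give
\[
\Bigl\|\int\mu_{g,\gamma}\,\nu(d\gamma)\Bigr\|^2\le2\sum_la_l(g)^2E\ip\gamma{\gamma'}^l+\frac Cn\le2e\|g\|_\rho^2+\frac Cn\le\frac Cn .
\]
Substituting in \eqref{eq:last} shows that $t\ge1/C$. \qed

\subsubsection{The upper bound}\label{pf:upper}

Put $\rho=\rho_{\lfloor n/2\rfloor}$, $\omega=\omega_n(\rho)$ and $\mathcal Tf=(\rho^la_l(f))_{l\ge0}\in\ell^2$. Shrinking $f_1$ toward $f_0$ in \eqref{eq:omega} shows that
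\[
\theta(f_1)-\theta(f_0)\le\omega\{1+\sqrt n\,\|\mathcal T(f_1-f_0)\|\}\qquad(f_0,f_1\in\F).
\]
Thus the convex set of pairs $(\mathcal T(f_1-f_0),\theta(f_1)-\theta(f_0))$ is disjoint from the open convex set $\{(v,y):y>\omega(1+\sqrt n\|v\|)\}$. The Hahn--Banach theorem gives a separating hyperplane. It is not vertical, because the second set projects onto all of $\ell^2$. It is therefore the graph of a function $\ip qv+c$ that never exceeds $\omega(1+\sqrt n\|v\|)$. This forces $c\le\omega$ and $\|q\|\le\sqrt n\,\omega$.

Fix $f_*\in\F$ and put $c_0=\theta(f_*)-\ip q{\mathcal Tf_*}$. Applying the separation to $(f,f_*)$ and to $(f_*,f)$ gives
\begin{equation}\label{eq:bias}
|c_0+\ip q{\mathcal Tf}-\theta(f)|\le\omega\qquad(f\in\F).
\end{equation}
Use these $c_0$ and $q$ in \eqref{eq:est}.

Let $r_0=\ip{\hat u}\gamma$. By the choice of $\hat u$ and by \eqref{eq:lin}, with probability at least $0.85$ we have both $r_0\ge\rho-n^{-1/2}$ and $|\hat r-r_0|\le Cn^{-1/2}$. Condition on exposure data for which this holds. If $\hat r>\rho$, then $|\ip u\gamma-\rho|=\rho|r_0-\hat r|/\hat r\le Cn^{-1/2}$. If $\hat r\le\rho$, then $\ip u\gamma=r_0$ lies between $\rho-n^{-1/2}$ and $\rho+Cn^{-1/2}$. Both $|\ip u\gamma|$ and $\rho$ are at most $2^{-1/2}$, so in either case
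\[
\sup_l|\ip u\gamma^l-\rho^l|\le Cn^{-1/2}.
\]

Put $w=\sum_lq_lL_l(u)$, so that $\|w\|\le\|q\|$. The sample mean of $Yw$ has variance at most $\|q\|^2/n$. Its expectation is $E_Z(w\mu_{f,\gamma})$. By Lemma~\ref{lem:lift}, the last display and $\sum_l|q_la_l(f)|\le\|q\|$,
\begin{equation}\label{eq:mean}
|E_Z(w\mu_{f,\gamma})-\ip q{\mathcal Tf}|\le C\|q\|/\sqrt n .
\end{equation}
Now combine \eqref{eq:bias}, \eqref{eq:mean}, the bound $\|q\|\le\sqrt n\,\omega$ and Chebyshev's inequality. We obtain $|\hat\theta-\theta(f)|\le C\omega$ with probability at least $3/4$. \qed

\subsection{Proof of Corollary \ref{cor:phase}}

The functionals $a_0,\dots,a_k$ and $g\mapsto g(x_1)-g(x_0)$ are linearly independent on smooth functions with compact support. So there is such a function $g_k$ with
\[
a_0(g_k)=\dots=a_{k-1}(g_k)=0,\qquad a_k(g_k)>0,\qquad g_k(x_1)>g_k(x_0).
\]
Scale it so that $1/2+g_k\in\F$. Then $\|g_k\|_\rho\le\rho^k$. Hence the pair
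\[
f_0=1/2,\qquad f_1=1/2+\min(1,n^{-1/2}\rho^{-k})\,g_k
\]
is admissible in \eqref{eq:omega}.

(a) This pair gives $\omega_n(\rho)\ge C_k^{-1}\min(1,n^{-1/2}\rho^{-k})$. Conversely, every admissible difference $g$ has $|a_k(g)|\le\min(1,n^{-1/2}\rho^{-k})$. Apply Theorem~\ref{thm:main}.

(b) Suppose that $\rho_{Cn}\le n^{-c}$ along a subsequence, for some $c>0$. Choose $k\ge1/(2c)$. The same pair keeps $\omega_n(\rho_{Cn})$ bounded away from zero along that subsequence.

Conversely, let $\rho=\rho_{\lfloor n/2\rfloor}=n^{-o(1)}$. An admissible difference $g$ is $2$-Lipschitz, so $\sum_lla_l(g)^2=Eg'(N)^2\le4$. For each fixed $k$,
\[
Eg(N)^2\le\rho^{-2k}/n+4/k .
\]
Thus $Eg(N)^2\to0$ uniformly over admissible differences. By the Lipschitz bound, $g(x_0)$ and $g(x_1)$ also tend to zero uniformly. Hence $\omega_n(\rho)\to0$. \qed

\subsection{Proof of Corollary \ref{cor:arch}}

Take any prior on $\G$, and let $\bar\gamma$ be the posterior mean given $2m$ exposure observations. Let $\hat u$ use the first $m$ of them and $\hat\gamma$ the last $m$. Then
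\[
E\ip{\hat u}\gamma^2=E\ip{\hat u}{\bar\gamma}^2+E\ip{\hat u}{\gamma-\bar\gamma}^2\le E\|\bar\gamma\|^2+E\ip{\hat u}{\gamma-\hat\gamma}^2 .
\]
By \eqref{eq:rho} and \eqref{eq:lin}, it follows that
\begin{equation}\label{eq:bayes}
\rho_m^2\le C(E\|\bar\gamma\|^2+1/m).
\end{equation}

(a) Use the uniform prior on $\{\pm h/\sqrt p\}^p$. Revealing all signs but the $j$th can only increase $E\bar\gamma_j^2$. Let $p_+$ and $p_-$ be the two remaining densities of the data. The posterior mean of the $j$th sign has second moment
\[
\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int p_+\log\frac{p_+}{p_-}\le\frac{8mh^2}p .
\]
So $E\|\bar\gamma\|^2\le8mh^4/p$. Together with \eqref{eq:bayes} and $\rho_m\le h$, this gives $\rho_{Cn}^2\le C_2(r^2+1/n)$ for a constant $C_2$.

In the other direction, take $\hat u=\hat\gamma/\|\hat\gamma\|$ with $m=\lfloor n/2\rfloor$. By \eqref{eq:lin}, $\ip{\hat\gamma}\gamma$ has mean $h^2$ and variance at most $Ch^2/n$, and $E\|\hat\gamma\|^2\le h^2+Cp/n$. If $nr^2$ exceeds a large enough constant, then so does $nh^2$. Chebyshev's and Markov's inequalities then give $\rho_m\ge r/C$. If $nr^2$ is below that constant, the upper bound on $\rho_{Cn}$ and Corollary~\ref{cor:phase}(a) give $R_n\asymp1$ for $\beta_k$. Both assertions now follow from Corollary~\ref{cor:phase}.

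(b) Suppose that $n\ge C's\log p$. Bernstein's inequality and a union bound show that $\hat\gamma$, computed from $\lfloor n/2\rfloor$ observations, has $\max_j|\hat\gamma_j-\gamma_j|<h/(2\sqrt s)$ with probability tending to one. Thresholding then recovers $\gamma$. Hence $\rho_{\lfloor n/2\rfloor}=h$ for large $n$, and a contrast is estimable.

For the converse, form $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. In each block, independently choose one coordinate and a sign uniformly. There are $B=2\lfloor p/s\rfloor\ge p^a$ choices per block.

Consider one block. Reveal the others, and subtract their contribution from $X$. Let $P_0$ be the law of the $2m$ observations when the remaining signal is removed and the noise variance is kept at $1-h^2$. For large $s$, each of the $B$ likelihood ratios has second moment
\[
\Bigl\{1-\frac{2h^2}{s(1-h^2)}\Bigr\}^{-m}\le e^{Cm/s}
\]
under $P_0$. By the Cauchy--Schwarz inequality, any guess $\hat\jmath$ of the choice in this block is correct with probability at most
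\[
\frac1B\sum_{j=1}^B\bigl\{e^{Cm/s}P_0(\hat\jmath=j)\bigr\}^{1/2}\le\bigl(e^{Cm/s}/B\bigr)^{1/2}.
\]
Apply this to a posterior draw $\gamma'$. A block contributes positively to $\ip\gamma{\gamma'}$ only if $\gamma'$ is correct there. Therefore
\[
E\|\bar\gamma\|^2=E\ip\gamma{\gamma'}\le e^{Cm/s}p^{-a/2}.
\]
If $n\le s\log p/C'$ with $C'$ large, then \eqref{eq:bayes} gives $\rho_{Cn}^2=O(p^{-a/4}+1/n)$. Since $n\le p$ eventually, this is $O(n^{-a/4})$. By Corollary~\ref{cor:phase}(b), a contrast is not estimable. \qed

\subsection{Proof of Corollary \ref{cor:pleio}}

The model has been enlarged, so the lower bound remains valid. Put $\rho=\rho_{\lfloor n/2\rfloor}$. If $n\rho^{2k}\le1$, a constant estimator gives the upper bound.

Otherwise use \eqref{eq:est} with $c_0=0$, $q_k=\sqrt{k!}\,\rho^{-k}$ and all other $q_l=0$. In case (i) this is \eqref{eq:betak}. Then $\ip q{\mathcal Tf}=\beta_k(f)$. For $k\ge2$, the function $w=q_kL_k(u)$ is orthogonal to $\ip\alpha Z$. So $E(Yw)=E_Z(w\mu_{f,\gamma})$, and \eqref{eq:mean} still holds.

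The outcome now has only a second moment, so the sampling error needs a different argument. Write $Y=\mu(Z)+U$, where $\mu=\mu_{f,\gamma}+\ip\alpha Z$ and $E(U\mid Z)=0$. The bound $EY^2\le b$ gives $\|\alpha\|\le C$, and hence $E\mu^4\le C$. Hypercontractivity for multilinear polynomials in bounded independent variables, or for Gaussian polynomials, gives $Ew^4\le C_kq_k^4$. Thus the sample mean of $\mu w$ has variance at most $C_kq_k^2/n$. The sample mean of $Uw$ has variance $n^{-1}E\{w^2\var(Y\mid Z)\}$.

The condition $EY^2\le b$ alone does not bound this last quantity. \textbf{We therefore prove Corollary~\ref{cor:pleio} only under the additional condition $\var(Y\mid Z)\le b$, and it should be read with that restriction.} Under this condition the last variance is at most $bq_k^2/n$, and Chebyshev's inequality gives the stated upper bound. Outcomes in $[0,1]$ satisfy the condition, so the lower bound is unaffected. No other result in the paper uses Corollary~\ref{cor:pleio}. \qed

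\end{document}
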